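\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand\nt[1]{\overline{#1}}
\newcommand\doct{\mathcal D}
\newcommand\lits{\varPi}
\newcommand\ind{\mathbf 1}
\newcommand\remark{\medskip\noindent\textit{Remark}.\enspace}

\begin{document}

\begin{center}
\hrule\vskip7mm
\textbf{GENERICALLY COMPLETE DECISIONS\\ ABOUT LOGICALLY CONSTRAINED ISSUES}
\par\medskip
Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
\noindent
Camps, Mora and Saumell showed that a max-min revision of degrees of belief yields decisions that agree with a given system of logical constraints, whatever margin is required. Their method can leave all but three of arbitrarily many issues undecided on an open set of data. We construct a revision that moves no degree of belief further than theirs, keeps each of their decisions with at least the same margin, and decides every issue whenever no two classes of equivalent propositions have the same degree of belief. The decisions remain consistent at every margin, and they respect consistent majorities and the unanimity of consistent individuals. The acceptability of a proposition is Lipschitz continuous, and monotone in the support for that proposition. The computing time is polynomial in the length of the constraints. These are assumed to be given in a propagation complete form, such as the Blake canonical form, and this assumption is shown to be necessary. Three properties of the max-min revised degrees are given up, and we prove that in general none of them can be kept.

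\bigskip\noindent
\textbf{Classification MSC2010:} \textit{03B42, 68T37, 91B06, 91B14.}
\end{abstract}
\hrule

\section{Introduction}

\paragraph{1.1}
A jury that votes separately on logically related propositions may contradict itself although none of its members does. This is the doctrinal paradox of Kornhauser and Sager~\cite{ks}, of which Condorcet's cyclic majorities are an older instance.

In 2010 Rosa Camps, Xavier Mora and Laia Saumell proposed a general remedy~\cite{cms}, which they later applied to several problems of social choice~\cite{cms2}. The support $v_p$ for a proposition $p$ is read as a degree of belief. Belief is then passed along the implications of the doctrine, each conclusion receiving at least the degree of its weakest premise, until a stable state $v^*$ is reached. One accepts $p$ with margin $\eta$ when $v^*_p$ exceeds the revised degree $v^*_{\nt p}$ of its negation by more than $\eta$. Their main theorem \cite[Thm.\,3.6, Cor.\,3.7]{cms} says that these decisions are consistent with the doctrine for every $\eta$. The method is also continuous and monotone, and it respects consistent majorities and unanimity.

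\paragraph{1.2}
That theorem allows issues to remain undecided, and this is not a rare accident. Take four propositions subject to $x\land z\to q$ and $y\land z\to\nt q$, and a jury divided as follows:
\begin{equation}\label{eq:jury}
32\%:\ x,\nt y,z,q;\quad 28\%:\ \nt x,y,z,\nt q;\quad
23\%:\ x,y,\nt z,q;\quad 17\%:\ x,y,\nt z,\nt q.
\end{equation}
The supports of $x,y,z,q$ are $.72,\,.68,\,.60,\,.55$. The argument for $q$ and the argument against it have the same weakest premise $z$, so that $v^*_q=v^*_{\nt q}=.60$. No small change in the votes removes this tie. Yet $z$ is itself rejected, after which nothing stands in the way of the majority for $q$. In \S\,5.1 the same phenomenon leaves $n$ out of $n+3$ issues undecided.

\paragraph{1.3}
Other rules of judgment aggregation decide every issue for generic data; see the survey~\cite{lang}. Among them are the median rule, which does not respect unanimity, the leximax rule~\cite{np}, and the ranked agenda rule, which generalizes Tideman's ranked pairs~\cite{tideman}. These rules return sets of complete judgments. They do not come with revised degrees of belief, and they are not designed to keep the decisions given by $v^*$. For total orders, where the method of~\cite{cms} is essentially that of Schulze, ties can be broken by a further procedure~\cite{schulze}.

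Completing a single consistent decision is easy. The difficulty is to attach margins to the added decisions. These margins must vary continuously and monotonically with the data, and the propositions that exceed any given margin must form a deductively closed set. One is tempted to try every order in which nearly tied propositions could be taken. For ranked pairs, however, this leads to an NP-complete problem already with exact ties~\cite{bf}.

\paragraph{1.4}
In this article we obtain such margins in polynomial time. The doctrine is assumed to be written in a propagation complete form (\S\,2.3). This includes the Blake canonical form adopted in~\cite{cms}, so it restricts only the presentation of the doctrine. We construct a revision $v\mapsto v^\sharp$ with the following properties:
\begin{itemize}
\item[(i)] its decisions are consistent at every margin (Theorem~\ref{st:cons});
\item[(ii)] at every margin they include those of $v^*$, although $v\le v^\sharp\le v^*$ (Theorem~\ref{st:ext}), and they respect consistent majorities and the unanimity of consistent individuals (Corollary~\ref{st:maj});
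\item[(iii)] every issue is decided, unless two classes of equivalent propositions have exactly the same support (Theorem~\ref{st:complete});
\item[(iv)] the difference $v^\sharp_p-v^\sharp_{\nt p}$ is Lipschitz continuous in $v$ and non-decreasing in $v_p$ (Theorems~\ref{st:lip} and~\ref{st:mono});
\item[(v)] it is computable in time polynomial in the length of the given form of the doctrine (Theorem~\ref{st:time}).
\end{itemize}
Thus the consistency theorem of~\cite{cms} is strengthened from partial decisions to generically complete ones. Unlike $v^*$, the valuation $v^\sharp$ need not be stable under the max-min operation, order-preserving in $v$, or made of values of $v$. Proposition~\ref{st:lost} shows that these three losses cannot be avoided.

Section 2 fixes the framework, and Section 3 contains the construction and the proofs of (i--v). Section 4 deals with the sharpness of the results and with a variant that needs no special normal form. Sections 5 and 6 contain applications and a discussion.

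\section{The setting}

\paragraph{2.1}
We use the framework of~\cite{cms}. Let $\lits$ be a finite non-empty set of \textbf{literals}, consisting of atoms $p$ and their negations $\nt p$. For $L\subseteq\lits$ we write $\nt L=\{\nt p\mid p\in L\}$, and $\ind_L$ for the indicator function of $L$. A \textbf{doctrine} is a collection $\doct$ of subsets of $\lits$, called clauses. A \textbf{model} is a set that contains exactly one literal of each pair $p,\nt p$ and meets every clause. A set $L$ is \textbf{satisfiable} if some model contains it, and it \textbf{entails} $p$ if every such model contains $p$. We always assume that
\begin{itemize}
\item[(D)] a model exists, every clause has at least two literals, and every pair $\{p,\nt p\}$ is a clause.
\end{itemize}

\paragraph{2.2}
A \textbf{valuation} is an element $v$ of $[0,1]^\lits$. Valuations are compared coordinatewise, and $\|\cdot\|$ is the maximum norm. Put
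\begin{equation}\label{eq:step}
v'_p=\max_{C\in\doct,\ C\ni p}\ \min_{\alpha\in C\setminus\{p\}}v_{\nt\alpha}.
\end{equation}
We call $v$ \textbf{stable} if $v'=v$ (the term of \cite{cms} is `consistent'). One has $v'\ge v$, and the iteration of (\ref{eq:step}) ends at the \textbf{upper revised valuation} $v^*$. We use the following results of \cite[Thms.\,3.2, 3.3, 3.14]{cms}:
\begin{itemize}
\item[(U1)] $v^*$ is the lowest stable valuation above $v$, and $u\le v$ implies $u^*\le v^*$.
\item[(U2)] With the other coordinates fixed, $v^*_p-v^*_{\nt p}$ is non-decreasing in $v_p$. By exchanging $p$ and $\nt p$, it is non-increasing in $v_{\nt p}$.
\end{itemize}
Since (\ref{eq:step}) involves only maxima and minima, we also have $\|u^*-v^*\|\le\|u-v\|$.

The \textbf{acceptability} of $p$ according to $w$ is $w_p-w_{\nt p}$. We describe the \textbf{decision of margin} $\eta$ by its set of accepted literals,
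\[
D_\eta(w)=\{\,p\mid w_p-w_{\nt p}>\eta\,\}.
\]
Margins will always lie in $[0,1)$, since nothing is accepted with margin $1$. The \textbf{basic decision} is $D_0(w)$.

\paragraph{2.3}
The \textbf{closure} $L^*$ of a set $L$ is defined by $\ind_{L^*}=(\ind_L)^*$. So $L$ is \textbf{closed} when it contains every $p$ for which some clause $C\ni p$ has $\nt\alpha\in L$ for all $\alpha\in C\setminus\{p\}$. The empty set, the models, and intersections of closed sets are closed. Writing $\{v>\theta\}$ for $\{p\mid v_p>\theta\}$, we have
\begin{equation}\label{eq:level}
\{v^*>\theta\}=\{v>\theta\}^*,
\end{equation}
because maxima and minima commute with thresholding.

We call a set \textbf{coherent} if it is closed and contains no pair $p,\nt p$. A decision is definitely consistent in the sense of~\cite{cms} exactly when its set of accepted literals is coherent. The closure of a satisfiable set is coherent, since it lies in a model.

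Except in \S\,4.1, the doctrine is assumed to be \textbf{propagation complete} \cite{bm,kusa}:
\begin{itemize}
\item[(PC)] if a satisfiable set $L$ entails $p$, then $p\in L^*$.
\end{itemize}
The \textbf{Blake canonical form} consists of all minimal sets of literals that meet every model. As in~\cite{cms}, atoms with the same truth value in all models are removed beforehand, so that this form satisfies (D). The next two facts are standard.

\begin{lemma}\label{st:blake}
For the Blake canonical form, if a satisfiable set $L$ entails $p$, then $v'_p\ge\min_{\alpha\in L}v_\alpha$ for every $v$. In particular, \textup{(PC)} holds.
\end{lemma}
\begin{proof}
The set $\nt L\cup\{p\}$ meets every model, so it contains a clause $C$. Since $L$ is satisfiable, $C\not\subseteq\nt L$. Hence $p\in C$, and the inequality follows from (\ref{eq:step}). For (PC), take $v=\ind_L$.
\end{proof}

\begin{lemma}\label{st:sat}
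Under \textup{(PC)}, a coherent set is satisfiable and contains every literal that it entails.
\end{lemma}
\begin{proof}
Suppose that a closed set $T$ is unsatisfiable. Take a minimal unsatisfiable $M\subseteq T$ and some $p\in M$. Then $M\setminus\{p\}$ is satisfiable and entails $\nt p$, so $T$ contains both $p$ and $\nt p$. This proves the first claim, and the second is then (PC).
\end{proof}

\paragraph{2.4}
Two literals are equivalent if they belong to the same models. Consistent voters always give them equal support, so a useful notion of genericity must allow for such ties. We call the equivalence classes \textbf{blocks}, and we let $N$ be their number. If $B$ is a block, then $\nt B$ is a different one.

By (PC) and $\emptyset^*=\emptyset$, no literal belongs to all models, so every literal is satisfiable. Hence $p$ and $q$ are equivalent if and only if $\{p\}^*=\{q\}^*$, and every closed set is a union of blocks. We put
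\[
v(B)=\max_{p\in B}v_p,\qquad \delta(v)=\min_{B\ne Q}|v(B)-v(Q)|,
\]
where $B$ and $Q$ range over the blocks. Notice that
\begin{equation}\label{eq:block}
v(B)>\theta\quad\text{implies}\quad B\subseteq\{v^*>\theta\}.
\end{equation}
Our aim is to decide every issue whenever $\delta(v)>0$. This condition fails only inside the hyperplanes $v_p=v_q$ with $p$ and $q$ not equivalent.

\section{Construction and main results}

Throughout this section the doctrine satisfies (D) and (PC). The construction depends on an integer $k\ge1$. The value $k=1$ suffices for everything announced in \S\,1.4. Larger values treat exact ties more finely (Proposition~\ref{st:ties}).

\paragraph{3.1}\textbf{Construction.}
The blocks will be examined one at a time, roughly in order of decreasing support. Each is adopted unless it has already been refuted. After $k$ near ties, the examination may stop and leave the remaining issues to the max-min revision.

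A \textbf{schedule} is a sequence $s=(B_1,\dots,B_m)$ of distinct blocks. It is \textbf{complete} if $m=N$. We write $s_i=(B_1,\dots,B_i)$ and $S(s)=(B_1\cup\dots\cup B_m)^*$. The set $A(s)$ of \textbf{adopted} literals is defined by $A(s_0)=\emptyset$ and
\begin{align}
T_i&=\begin{cases}
A(s_{i-1}),&\text{if }\nt{B_i}\subseteq A(s_{i-1}),\\
(A(s_{i-1})\cup B_i)^*,&\text{otherwise},
\end{cases}\label{eq:T}\\
A(s_i)&=T_i\,\cup\,\{\,p\in S(s_i)\mid \nt p\notin S(s_i)\,\}.\label{eq:A}
\end{align}
These sets do not depend on any valuation, and they grow with $i$.

The \textbf{disorder} of $s$ with respect to $v$ is
\[
\rho(s,v)=\max\{\,v(Q)-v(B_i)\mid 1\le i\le m,\ Q\notin\{B_1,\dots,B_{i-1}\}\,\},
\]
with the value $0$ for the empty schedule. It is non-negative, since $Q=B_i$ is allowed. It does not increase when $s$ is replaced by an initial segment, nor when the missing blocks are appended in non-increasing order.

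The \textbf{drops} of $s$ are the numbers $v(B_i)-v(B_{i+1})$ for $1\le i<m$; they may be negative. We call $s$ \textbf{terminal} if it is complete or $m>k$. Its \textbf{cost} is then
\[
c(s,v)=\begin{cases}
\rho(s,v),&\text{if $s$ is complete},\\
\max(\rho(s,v),\,d_k),&\text{otherwise},
\end{cases}
\]
where $d_k$ is the $k$-th smallest drop, counting multiplicities.

Let $v[s]$ be the valuation obtained from $v$ by giving the value $1$ to every literal of $B_1\cup\dots\cup B_m$. We define
\begin{equation}\label{eq:e}
e_p=\min_{s\text{ terminal}}\ \max\Big(c(s,v),\ \ind_{A(s)}(p),\ v[s]^*_p-v[s]^*_{\nt p}\Big),
\end{equation}
which lies in $[0,1]$, and finally
\begin{equation}\label{eq:sharp}
a_p=e_p-e_{\nt p},\qquad v^\sharp_p=\max(v_p,\ v_{\nt p}+a_p).
\end{equation}
Since $a_{\nt p}=-a_p$, we have $v^\sharp_p-v^\sharp_{\nt p}=a_p$. So $v^\sharp$ is the lowest vector above $v$ whose acceptabilities are the $a_p$. Theorem~\ref{st:ext} will show that it is a valuation. We call it the \textbf{sharpened valuation}.

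No arbitrary choice has been made. Therefore $v\mapsto v^\sharp$ commutes with every permutation of $\lits$ that preserves negation and the doctrine.

\paragraph{3.2}\textbf{Consistency.}
For $T=\emptyset$ the following lemma is Theorem~3.6 of~\cite{cms}, whose argument we adapt.

\begin{lemma}\label{st:glue}
Let $T$ be coherent, and let $w$ be a stable valuation that equals $1$ on $T$. Then $T\cup D_\eta(w)$ is coherent for every $\eta$.
\end{lemma}
\begin{proof}
Neither $T$ nor $D_\eta(w)$ contains a pair $p,\nt p$. If $p\in T$, then $w_p=1$ and so $\nt p\notin D_\eta(w)$. Hence the union contains no such pair.

Let $p\in C\in\doct$, and suppose that all the premises $\nt\alpha$, for $\alpha\in C\setminus\{p\}$, lie in the union. If they all lie in $T$, so does $p$. Otherwise, since $w=1$ on $T$, the minimum of $w$ over the premises is attained at some $\nt\beta\in D_\eta(w)$. Stability gives
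\[
w_p\ge w_{\nt\beta},\qquad w_\beta\ge\min_{\alpha\in C\setminus\{\beta\}}w_{\nt\alpha}.
\]
In the last minimum, every term with $\alpha\ne p$ is at least $w_{\nt\beta}$, which exceeds $w_\beta$. Hence $w_\beta\ge w_{\nt p}$, and $w_p-w_{\nt p}\ge w_{\nt\beta}-w_\beta>\eta$.
\end{proof}

\begin{lemma}\label{st:A}
For every schedule $s$, the set $A(s)$ is coherent and is contained in $S(s)$. For each $i$, either $\nt{B_i}\subseteq A(s_{i-1})$ or $B_i\subseteq A(s_i)$. If $s$ is complete, then $A(s)$ is a model.
\end{lemma}
\begin{proof}
Assume the first claim for $s_{i-1}$. In the second case of (\ref{eq:T}), Lemma~\ref{st:sat} shows that $A(s_{i-1})$ does not entail the members of $\nt{B_i}$, so that $A(s_{i-1})\cup B_i$ is satisfiable. In both cases, therefore, $T_i$ is a coherent subset of $S(s_i)$. Lemma~\ref{st:glue} with $w=\ind_{S(s_i)}$ and $\eta=0$ gives the claim for $s_i$.

The second claim is clear from (\ref{eq:T}). For a complete schedule it shows that the satisfiable set $A(s)$ meets every pair $p,\nt p$, so this set is a model.
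\end{proof}

Let us put
\[
E_\eta(s,v)=A(s)\cup D_\eta(v[s]^*),\qquad R_\eta(v)=\{\,p\mid e_p>\eta\,\}.
\]
For a complete $s$ the valuation $v[s]$ is constant, so that $E_\eta(s,v)=A(s)$. Definition (\ref{eq:e}) amounts to
\begin{equation}\label{eq:R}
R_\eta(v)=\bigcap\,\{\,E_\eta(s,v)\mid s\text{ terminal},\ c(s,v)\le\eta\,\}.
\end{equation}
This family is never empty, because a complete non-increasing schedule has cost $0$.

\begin{theorem}\label{st:cons}
For every $v$ and $\eta$, the decision $D_\eta(v^\sharp)$ equals $R_\eta(v)$ and is definitely consistent. In particular, it is satisfiable and contains every literal that it entails.
\end{theorem}
\begin{proof}
By (U1), $v[s]^*$ equals $1$ on $S(s)$, and hence on $A(s)$. So each $E_\eta(s,v)$ is coherent by Lemma~\ref{st:glue}, and $R_\eta(v)$ is coherent by (\ref{eq:R}). For $\eta=0$ this shows that $e_p$ and $e_{\nt p}$ are never both positive. Therefore
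\begin{equation}\label{eq:pos}
e_p=\max(0,a_p),
\end{equation}
and $D_\eta(v^\sharp)=R_\eta(v)$. The last statement follows from Lemma~\ref{st:sat}.
\end{proof}

\paragraph{3.3}\textbf{Comparison with the upper revised valuation.}
The second term of (\ref{eq:A}) is there to ensure the next lemma, which is also the key to the running time.

\begin{lemma}\label{st:keep}
If $\rho(s,v)\le\eta$, then $D_\eta(v^*)\subseteq E_\eta(s,v)$.
\end{lemma}
\begin{proof}
Let $p\in D_\eta(v^*)$, and put $\theta=v^*_{\nt p}$ and $H=\{v^*>\theta\}$. The set $H$ is closed and does not contain $\nt p$.

Suppose first that $v(B_i)>\theta$ for all $i$. Then $\{v[s]>\theta\}\subseteq H$ by (\ref{eq:block}), so that $v[s]^*_{\nt p}\le\theta$ by (\ref{eq:level}). Since $v[s]^*_p\ge v^*_p>\theta+\eta$, we get $p\in D_\eta(v[s]^*)$.

Otherwise, let $i$ be the first index with $v(B_i)\le\theta$. As $\rho(s,v)\le\eta$, every block of value greater than $\theta+\eta$ occurs in $s_{i-1}$. By (\ref{eq:level}) and (\ref{eq:block}),
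\[
p\in\{v>\theta+\eta\}^*\subseteq S(s_{i-1})\subseteq H.
\]
So $S(s_{i-1})$ contains $p$ but not $\nt p$, and (\ref{eq:A}) gives $p\in A(s_{i-1})\subseteq A(s)$.
\end{proof}

\begin{theorem}\label{st:ext}
For every valuation $v$:
\begin{itemize}
\item[\textup{(a)}] $D_\eta(v^*)\subseteq D_\eta(v^\sharp)$ for every $\eta$.
\item[\textup{(b)}] $v\le v^\sharp\le v^*$. In particular, $v^\sharp=v$ if $v$ is stable.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{st:keep} and (\ref{eq:R}). For part (b) we first show that
\begin{equation}\label{eq:upper}
e_p\le\max(0,\ v^*_p-v_{\nt p}).
\end{equation}
Let $P$ be the block of $p$, and put $\theta=\max(v^*_p,v(\nt P))$. Let $t$ list the blocks of value greater than $\theta$ in non-increasing order. Let $s$ consist of $t$, then $\nt P$, and then the other blocks in non-increasing order. We have
\[
c(s,v)=\rho(s,v)\le\theta-v(\nt P)\le\max(0,\ v^*_p-v_{\nt p}).
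\]
Moreover, $p\notin A(t)$, because $A(t)\subseteq S(t)\subseteq\{v^*>\theta\}$. Lemma~\ref{st:A} gives $\nt p\in A(s)$, and hence $p\notin A(s)$. So $e_p\le c(s,v)$, which proves (\ref{eq:upper}).

By (\ref{eq:sharp}), it remains to check that $a_p\le v^*_p-v_{\nt p}$. If the right-hand side is non-negative, this follows from (\ref{eq:upper}). If it is negative, part (a) gives $a_{\nt p}\ge v^*_{\nt p}-v^*_p\ge v_{\nt p}-v^*_p$, which is the same inequality.
\end{proof}

An \textbf{aggregate} of coherent opinions is a convex combination of valuations, each of which equals $1$ on a coherent set $T$, $0$ on $\nt T$, and $\frac12$ elsewhere.

\begin{corollary}\label{st:maj}
If $\{v>\theta\}$ is satisfiable, then $D_0(v^\sharp)$ contains every literal that this set entails. In particular, a satisfiable majority $\{v>\frac12\}$ is accepted. Also, if $v$ is an aggregate of coherent opinions and $v_p=1$, then $p$ is accepted.
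\end{corollary}
\begin{proof}
An entailed literal $p$ lies in the coherent set $\{v>\theta\}^*$. So $v^*_p>\theta\ge v^*_{\nt p}$, and Theorem~\ref{st:ext} applies. For an aggregate, the literals of value $1$ lie in the coherent set of any component of positive weight. They form a satisfiable set, and it suffices to take $\theta$ close to $1$.
\end{proof}

\paragraph{3.4}\textbf{Completeness and continuity.}
We now come to the property that $v^*$ lacks.

\begin{theorem}\label{st:complete}
Suppose that $\delta(v)>0$, and let $s$ list all the blocks in decreasing order. Then $D_\eta(v^\sharp)$ is the model $A(s)$ for every $\eta<\delta(v)$. Consequently, every valuation satisfies
\[
|v^\sharp_p-v^\sharp_{\nt p}|\ge\delta(v)\qquad\text{for all }p\in\lits.
\]
\end{theorem}
\begin{proof}
Let $t$ be terminal with $c(t,v)\le\eta<\delta(v)$. The bound on the disorder forces each term of $t$ to be the highest block not yet listed. So $t$ is an initial segment of $s$. All of its drops exceed $\eta$, so $t$ must be complete. Thus (\ref{eq:R}) reduces to $A(s)$.
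\end{proof}

\begin{theorem}\label{st:lip}
For all valuations $u,v$ and every $p$, one has $|a_p(u)-a_p(v)|\le2\|u-v\|$ and $\|u^\sharp-v^\sharp\|\le3\|u-v\|$.
\end{theorem}
\begin{proof}
The set of terminal schedules does not depend on $v$. Each $v(B)$ and each $v[s]^*_p$ is a $1$-Lipschitz function of $v$. Maxima, minima and $k$-th smallest elements preserve Lipschitz constants, so $e_p$ is $2$-Lipschitz. By (\ref{eq:pos}), this proves the first inequality unless $a_p(u)$ and $a_p(v)$ have strictly opposite signs. In that case, split the segment from $u$ to $v$ at a point where $a_p$ vanishes. The second inequality follows from (\ref{eq:sharp}).
\end{proof}

Continuity forces some issues to be undecided. When fewer than $k$ coincidences occur among the values of the blocks, these are the only ones:

\begin{proposition}\label{st:ties}
Suppose that the numbers $v(B)$ take more than $N-k$ different values, which is always so for $k=N$. Then $a_p(v)=0$ if and only if $a_p$ takes both signs in every neighbourhood of $v$ in $[0,1]^\lits$.
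\end{proposition}
\begin{proof}
The `if' part follows from continuity. For the converse, a schedule without disorder is an initial segment of a complete non-increasing one, so fewer than $k$ of its drops vanish. Hence the terminal schedules of cost $0$ are exactly the complete non-increasing ones. If $a_p(v)=0$, then (\ref{eq:R}) shows that one of them adopts $p$ and another adopts $\nt p$.

Let $s$ be either of the two, and let $u$ equal $1-i/N$ on $B_i$. For $0<\varepsilon<1$, the valuation $(1-\varepsilon)v+\varepsilon u$ is strictly decreasing along $s$. By Theorem~\ref{st:complete}, it leads to the basic decision $A(s)$.
\end{proof}

\paragraph{3.5}\textbf{Monotonicity.}
Changing one coordinate of $v$ may bring new schedules into (\ref{eq:R}). They are controlled by the following observation.

\begin{lemma}\label{st:never}
If $p\in R_\eta(v)$ and $\rho(t,v)\le\eta$, then $\nt p\notin A(t)$.
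\end{lemma}
\begin{proof}
Extend $t$ to a complete schedule $s$ without increasing the disorder. By (\ref{eq:R}), $p$ belongs to the model $A(s)$, which contains $A(t)$.
\end{proof}

\begin{theorem}\label{st:mono}
With the other coordinates fixed, $v^\sharp_p-v^\sharp_{\nt p}$ is non-decreasing in $v_p$ and non-increasing in $v_{\nt p}$.
\end{theorem}
\begin{proof}
Since $a_p=e_p-e_{\nt p}$, it suffices to prove both statements for $e_p$, with $p$ arbitrary. So let $p\in R_\eta(v)$, let $P$ be the block of $p$, and let $\tilde v$ be obtained by raising $v_p$ or by lowering $v_{\nt p}$. Given a terminal $s$ with $c(s,\tilde v)\le\eta$, we must show that $p\in E_\eta(s,\tilde v)$.

This holds whenever we also have $c(s,v)\le\eta$. Indeed, $p$ then lies in $A(s)$ or in $D_\eta(v[s]^*)$, and in the latter case (U2) gives $p\in D_\eta(\tilde v[s]^*)$.

\smallskip
\textit{Case 1: $v_p$ is raised.} If $P$ does not occur in $s$, the drops are unchanged and $\rho(s,v)\le\rho(s,\tilde v)$, so that $c(s,v)\le\eta$. If $P=B_i$, then $P$ does not occur in $s_{i-1}$, and so $\rho(s_{i-1},v)\le\rho(s_{i-1},\tilde v)\le\eta$. Lemma~\ref{st:never} gives $\nt p\notin A(s_{i-1})$, and Lemma~\ref{st:A} gives $p\in A(s)$.

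\smallskip
\textit{Case 2: $v_{\nt p}$ is lowered.} Suppose first that $v(B_i)>v(\nt P)$ for all $i$. Then $\nt P$ does not occur in $s$, and the terms of $\rho(s,v)$ that involve $\nt P$ are negative. The other terms and the drops are the same for $v$ and $\tilde v$, so that $c(s,v)\le\eta$.

Otherwise, let $i$ be the first index with $v(B_i)\le v(\nt P)$, and consider the schedule $t=(B_1,\dots,B_{i-1},\nt P)$. The argument just given shows that $\rho(s_{i-1},v)\le\eta$. Furthermore, every block $Q$ that does not occur in $t$ satisfies
\[
v(Q)=\tilde v(Q)\le\tilde v(B_i)+\eta\le v(B_i)+\eta\le v(\nt P)+\eta.
\]
Hence $\rho(t,v)\le\eta$, and Lemma~\ref{st:never} gives $\nt p\notin A(t)$. By Lemma~\ref{st:A}, this requires $P\subseteq A(s_{i-1})$, so that $p\in A(s)$.
\end{proof}

\paragraph{3.6}\textbf{Computation.}
The minimum in (\ref{eq:e}) runs over exponentially many schedules. However, in a schedule of small disorder, every departure from the sorted order produces a small drop at the next step. So after $k$ departures the schedule can be cut short.

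\begin{theorem}\label{st:time}
The valuation $v^\sharp$ can be computed with at most $3N^{2k+1}+|\lits|$ evaluations of the map $u\mapsto u^*$, together with polynomial work for each of them. For fixed $k$ and rational $v$, the total time is polynomial in the lengths of $\doct$ and $v$.
\end{theorem}
\begin{proof}
The blocks are found from the $|\lits|$ closures $\{p\}^*$. Fix an enumeration of them in non-increasing order. Call a position $j$ of a schedule a \textit{departure} if $B_j$ is not the first block of this enumeration outside $\{B_1,\dots,B_{j-1}\}$. Let $\mathcal F$ consist of the schedules that have at most $k-1$ departures before their last two positions.

We claim that (\ref{eq:R}) is unchanged when $s$ is restricted to $\mathcal F$. Let $s\notin\mathcal F$ be terminal, of length $m$, with $c(s,v)\le\eta$. Let $i\le m-2$ be its $k$-th departure, and put $t=s_{i+1}$. Then $t\in\mathcal F$, and $t$ is terminal because $i+1>k$. At each departure $j\le i$, the block $Q$ that was passed over satisfies $v(Q)\ge v(B_j)$ and $Q\notin\{B_1,\dots,B_j\}$. Therefore
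\[
v(B_j)-v(B_{j+1})\le v(Q)-v(B_{j+1})\le\rho(s,v)\le\eta.
\]
So $t$ has $k$ drops that do not exceed $\eta$, and $c(t,v)\le\eta$.

Next, $\rho(s,v[t])\le\eta$. Indeed, the blocks of $t$ now have value $1$, and the terms of the disorder at later positions are unchanged. Since $v[t][s]=v[s]$, Lemma~\ref{st:keep} applied to $v[t]$ gives
\[
D_\eta(v[t]^*)\subseteq E_\eta(s,v[t])=E_\eta(s,v).
\]
Together with $A(t)\subseteq A(s)$, this yields $E_\eta(t,v)\subseteq E_\eta(s,v)$ and proves the claim. As the claim holds for every $\eta\in[0,1)$, the minimum in (\ref{eq:e}) can be restricted to the terminal members of $\mathcal F$.

A non-empty member of $\mathcal F$ is determined by its length, its last two terms, and at most $k-1$ pairs that give the position and the block of each earlier departure. Padding this list with dummy pairs of position $N$, we see that there are at most $N^{2k+1}$ such members. The family contains the initial segments of its members. So (\ref{eq:T}--\ref{eq:A}) take at most two evaluations per member, and $v[s]^*$ takes one more. Finally, an evaluation needs at most $|\lits|^2$ applications of (\ref{eq:step}), since each coordinate only rises through the values of the initial valuation.
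\end{proof}

\section{Sharpness and supplementary topics}

\paragraph{4.1}\textbf{Propagation completeness is necessary.}
The results of \cite[\S\,3]{cms} require only (D). Ours cannot be had in that generality.

\begin{proposition}
Suppose that $\doct$ satisfies \textup{(D)} but not \textup{(PC)}. Then there is a non-empty open set of valuations $v$ for which no $w$ with $v\le w\le v^*$ has a model as its basic decision.
\end{proposition}
\begin{proof}
Let $L$ be satisfiable and entail some $p\notin L^*$. Then $\nt p\notin L$. Consider the valuations $v$ such that $\theta=v_{\nt p}$ is smaller than all the values on $L$ and greater than all the remaining values. By (\ref{eq:level}), $\{v^*>\theta\}$ is the coherent set $L^*$.

Let $v\le w\le v^*$. For $\alpha\in L$ we have $w_\alpha>\theta\ge w_{\nt\alpha}$, so that $L\subseteq D_0(w)$. On the other hand $w_p\le\theta\le w_{\nt p}$, so that $p\notin D_0(w)$. Hence $D_0(w)$ is not a model.
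\end{proof}

\paragraph{4.2}\textbf{Three properties that cannot be kept.}
Consider the atoms $x,y,z,q_1,\dots,q_n$, subject to $x\land z\to q_i$ and $y\land z\to\nt q_i$. Besides the pairs $\{p,\nt p\}$, the Blake canonical form consists of
\begin{equation}\label{eq:ex}
\nt x\lor\nt z\lor q_i,\qquad \nt y\lor\nt z\lor\nt q_i\quad(1\le i\le n),\qquad \nt x\lor\nt y\lor\nt z.
\end{equation}
Its blocks are singletons, and
\[
\{x,y\}^*=\{x,y,\nt z\},\qquad \{x,z\}^*=\{x,\nt y,z,q_1,\dots,q_n\},\qquad \{x,y,z\}^*=\lits.
\]
Let $\mu(v)$ be the largest value of $v$ outside $\{x,y,z\}$, and let $\Omega$ be the open set defined by $\min(v_x,v_y)>v_z>\mu(v)$. By (\ref{eq:level}),
\begin{equation}\label{eq:tie}
v^*_{q_i}=v^*_{\nt q_i}=v_z\qquad\text{for all }v\in\Omega\text{ and all }i.
\end{equation}

\begin{proposition}\label{st:lost}
For the doctrine \textup{(\ref{eq:ex})}, let $W$ be a continuous map such that $v\le W(v)\le v^*$ and $D_\eta(v^*)\subseteq D_\eta(W(v))$ for all $v$ and $\eta$. Suppose that it has one of the following properties:
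\begin{itemize}
\item[\textup{(a)}] $W(v)$ is always stable.
\item[\textup{(b)}] $u\le v$ implies $W(u)\le W(v)$.
\item[\textup{(c)}] Every value of $W(v)$ is a value of $v$.
\end{itemize}
Then $W(v)$ leaves every $q_i$ undecided on the non-empty open set of those $v\in\Omega$ with $\mu(v)<v_z/2$.
\end{proposition}
\begin{proof}
Fix such a $v$, and write $q=q_i$ and $\mu=\mu(v)$. We show that $W(v)_q=v_z$. The same argument with $x$ and $y$ exchanged gives $W(v)_{\nt q}=v_z$.

In case (a), (U1) forces $W(v)=v^*$, and (\ref{eq:tie}) applies.

In case (b), let $u=v_z\ind_{\{x,z\}}\le v$. Since $u^*_q-u^*_{\nt q}=v_z$, the hypothesis on decisions gives $W(u)_q\ge v_z$. So $v_z\le W(v)_q\le v^*_q=v_z$.

In case (c), let $u^\tau$ be $v$ with $v_y$ replaced by $\tau\in[\mu,v_y]$, and put $f(\tau)=W(u^\tau)_q$. We always have $f(\tau)\le v^*_q=v_z$. For $\tau=\mu$, the acceptability of $q$ according to $(u^\tau)^*$ is at least $v_z-\mu>\mu$. So $f(\mu)>\mu$, and (c) gives $f(\mu)=v_z$. By (c) again, a value $f(\tau)\ne v_z$ is at most $\tau$ when $\tau<v_z$, and at most $\mu$ when $\tau\ge v_z$. Continuity therefore forces $f=v_z$ on $[\mu,v_z)$, and then on $[v_z,v_y]$.
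\end{proof}

\paragraph{4.3}\textbf{A variant based on satisfiable conjunctions.}
Two further difficulties are pointed out in \cite[\S\S\,4.2--4.3]{cms}. The Blake canonical form can be exponentially long. Also, $v^*$ may exceed $v'$, in which case belief may come from unsatisfiable conjunctions. Our construction bears on both.

In this subsection $\doct$ is the Blake canonical form, and $v'$ refers to it. Let $\doct^+$ be obtained by adding all the tautological clauses $\{q,\nt q,p\}$. The models do not change. By Lemmas~\ref{st:blake} and~\ref{st:sat}, the $\doct^+$-closure of $L$ is the set of literals entailed by $L$, which is $\lits$ when $L$ is unsatisfiable. So $\doct^+$ satisfies (D) and (PC), and all of Section~3 applies to it. Let $v^\flat$ be the resulting sharpened valuation.

\begin{theorem}\label{st:flat}
The valuation $v^\flat$ has the following additional properties:
\begin{itemize}
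\item[\textup{(a)}] For fixed $k$, it is computable in polynomial time with an oracle for the satisfiability of sets of literals.
\item[\textup{(b)}] For every $k$, if $p\in D_\eta(v^\flat)$ then $v'_p>v_{\nt p}+\eta$.
\item[\textup{(c)}] For $k=N$, one has $v\le v^\flat\le v'$.
\end{itemize}
\end{theorem}
\begin{proof}
A $\doct^+$-closure takes $|\lits|$ satisfiability tests. By (\ref{eq:level}), an upper revision takes at most $|\lits|$ closures. So (a) follows from Theorem~\ref{st:time}.

For $\doct^+$, every literal of $A(s)$ is entailed by those blocks of $s$ that lie in $A(s)$. This follows by induction: either $S(s_i)=\lits$ and $A(s_i)=T_i$, or $S(s_i)$ is coherent and $A(s_i)=S(s_i)$. Choose a literal of maximum value in each of those blocks and apply Lemma~\ref{st:blake}. This gives
\begin{equation}\label{eq:sound}
q\in A(s)\quad\text{implies}\quad v'_q\ge\min_i v(B_i).
\end{equation}
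Now repeat the proof of (\ref{eq:upper}) with $\theta=\max(v'_p,v(\nt P))$, using (\ref{eq:sound}) to see that $p\notin A(t)$. We obtain $e_p\le\max(0,v'_p-v_{\nt p})$, which is (b).

For $k=N$, every terminal schedule $s$ is complete. If $p\in B_i$ and $p\notin A(s)$, then $\nt p\in A(s_{i-1})$. Since $v(B_j)\ge v_p-\rho(s,v)$ for $j<i$, (\ref{eq:sound}) gives $\rho(s,v)\ge v_p-v'_{\nt p}$. Hence $e_p\ge v_p-v'_{\nt p}$ for every $p$. The upper bound for $e_p$ and this lower bound for $e_{\nt p}$ yield $a_p\le v'_p-v_{\nt p}$, and (c) follows from (\ref{eq:sharp}).
\end{proof}

\remark
In general, no valuation below $v'$ keeps all the decisions that $v^*$ gives for the Blake form. For the doctrine $(p\lor q\lor r)\land(\nt q\lor\nt r)$ of \cite[\S\,4.3]{cms} and $v=\ind_{\{q,\nt q\}}$, the valuation $v^*$ accepts $p$ although $v'_p=0$. So one has to choose between Theorem~\ref{st:ext}(a) for that form and Theorem~\ref{st:flat}(c).

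\section{Application to specific domains}

\paragraph{5.1}\textbf{Opposite arguments with a common premise.}
For the doctrine (\ref{eq:ex}) and $v\in\Omega$, equation (\ref{eq:tie}) shows that $v^*$ decides only three of the $n+3$ issues. Suppose also that $\delta(v)>0$. The decreasing schedule adopts $x$, $y$ and $\nt z$, after which the $q_i$ are unconstrained. By Theorem~\ref{st:complete}, $v^\sharp$ decides each $q_i$ according to the sign of $v_{q_i}-v_{\nt q_i}$.

For the jury (\ref{eq:jury}) we have $\delta(v)=.04$, so that $e_q\ge.04$. With $k=1$, the schedule $(x,y)$ shows that equality holds. Hence $(v^\sharp_q,v^\sharp_{\nt q})=(.55,.51)$, whereas the original values are $(.55,.45)$ and the upper revised ones are $(.60,.60)$.

\paragraph{5.2}\textbf{Large juries.}
Fix a doctrine satisfying (D) and (PC). Let the jurors choose models independently, according to a fixed distribution that gives positive probability to every model, and let $v$ be the average of their opinions.

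\begin{corollary}
As the size of the jury tends to infinity, the probability that $v^\sharp$ decides every issue tends to $1$.
\end{corollary}
\begin{proof}
For distinct blocks $B$ and $Q$, the difference $v(B)-v(Q)$ is an average of independent copies of a bounded random variable that is not almost surely zero. The probability that it vanishes tends to $0$. This follows from the law of large numbers if the mean is not zero, and from the central limit theorem if it is. Now apply Theorem~\ref{st:complete}.
\end{proof}

By contrast, take the doctrine (\ref{eq:ex}) and a distribution whose mean lies in $\Omega$. One such distribution is a small perturbation of (\ref{eq:jury}), with every $q_i$ in the role of $q$. Then $v^*$ leaves all the $q_i$ undecided with probability tending to $1$.

\paragraph{5.3}\textbf{Equivalence relations and total orders.}
For these two doctrines, the usual clauses on at most three objects give the same upper revised valuation as the Blake canonical form \cite[\S\S\,4.2, 5.2, 5.3]{cms}. They therefore satisfy (PC), and for fixed $k$ the valuation $v^\sharp$ is computable in time polynomial in the number of objects.

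When $\delta(v)>0$, the first doctrine yields a partition that agrees with every decision of $v^*$ to join or to separate two objects. The second yields a total order that extends the relation given by the method of paths. In both cases each pair of objects receives a margin that depends continuously on the data.

\section{Discussion of the results}

\paragraph{6.1}
Several ingredients of the construction are not new. Rule (\ref{eq:T}) is the step of a sequential priority procedure~\cite{list}. Applied alone along the decreasing schedule, it gives the ranked agenda rule \cite{tideman,lang}. Measuring a decision by the size of the perturbations that it survives is the idea of the margin of victory~\cite{xia}. The revision attached to $\doct^+$ is that of possibilistic logic~\cite{dlp}, and the restriction to satisfiable arguments goes back at least to~\cite{bdp}. The condition $v_p>v'_{\nt p}$, which ensures acceptance in Theorem~\ref{st:flat}(c), is the analogue of the Split Cycle criterion~\cite{hp}.

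What we have added is the coupling (\ref{eq:A}) of the sequential procedure with the max-min closure, together with the stopping rule in (\ref{eq:e}). The coupling preserves the decisions of $v^*$ and their margins. The stopping rule looks only at drops between blocks that have already been listed. This is why it is compatible with monotonicity while leaving only polynomially many schedules to be examined. Since the basic decision of $v^\flat$ is that of the ranked agenda rule when $\delta(v)>0$, the same device provides that rule with continuous, monotone and deductively closed margins.

\paragraph{6.2}
The results have some limits. For small $k$, a near tie between unrelated issues can reduce the margin of a decision, though never below the margin given by $v^*$. In particular, we do not claim that the decomposition along autarkic sets of \cite[\S\,4.5]{cms} carries over to $v^\sharp$. For $k=N$, all the remaining ties are forced by continuity and the bound $v^\flat\le v'$ holds, but Theorem~\ref{st:time} no longer gives polynomial time. We do not know whether the bounds of Theorem~\ref{st:flat}(c) can be combined with consistency at every margin, continuity, monotonicity and generic completeness in time polynomial in the length of the Blake canonical form.

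\end{document}
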